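# The price of universal consistency for cellular binary trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular estimate of complexity $\kappa$ is a histogram on $[0,1]$ built by recursive halving, in which each interval decides whether to split, possibly at random, from the cardinalities of its $\kappa$ equal sub-intervals. Devroye and Hamdan gave one such estimate that is consistent for all densities, and another whose expected $L_1$ error is $O(n^{-1/3})$ for bounded monotone densities. We show that no estimate of finite complexity does both, and we determine what is lost. For a universally consistent estimate, $n^{1/3}$ times the expected error tends to infinity at every non-uniform continuously differentiable density. At complexity four, this divergence can be made arbitrarily slow, uniformly over densities with a given bound that decrease at least at a given linear rate. At complexity two or three, the best order is $(\log n/n)^{1/3}$ at each positive density with a continuous negative derivative. When jumps are allowed, the best worst-case exponent at these two complexities drops from $1/3$ to $1-\sqrt{2/3}$, already for densities that are bounded by 6 and decrease with slope at least one.

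**MSC2020 subject classification.** Primary 62G07; secondary 62C20, 60C05, 68Q87.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on $[0,1]$. We study the cellular estimates of Devroye and Hamdan (2022) [6]. A *cell* of level $\ell$ is an interval $[i2^{-\ell},(i+1)2^{-\ell})\subseteq[0,1)$, and its children $C'$ and $C''$ are its left and right halves. We write $\lambda(C)$ for the length of a cell $C$, $N(C)$ for the number of observations in it, and $p(C)=\int_Cf$.

An estimate of *complexity* $\kappa$ is specified by one function $\varphi:\{0,1,\dots\}^\kappa\to[0,1]$, which does not depend on $n$. Every cell $C$ has its own independent uniform $[0,1]$ random variable $U_C$, and it *votes to stop* if
$$U_C\le\varphi(N_1,\dots,N_\kappa),$$
where $N_1,\dots,N_\kappa$ are the cardinalities of its $\kappa$ equal sub-intervals. The tree $T_n$ consists of the cells that have no proper ancestor voting to stop. If $x$ lies in the leaf $C$, then $K(x)$ denotes the level of $C$, and
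$$f_n(x)=\frac{N(C)}{n\lambda(C)}.$$
If $x$ lies in no leaf, we put $K(x)=\infty$ and $f_n(x)=0$. The risk is
$$R_n(f)=\mathbf E\left\{\int_0^1|f_n-f|\right\}.$$
We call the estimate *universal* if $R_n(f)\to0$ for every density $f$. Since the error never exceeds 2, this is the same as universal consistency in probability.

Two estimates are constructed in [6]. The first has complexity one and is universal. The second has complexity two and risk $O(n^{-1/3})$ on bounded non-increasing densities, which is the minimax order (Birgé, 1987 [2]), but it is not universal. An ordinary histogram with $\lceil n^{1/3}\rceil$ bins has both properties. It is natural to ask whether a cellular estimate can have both as well.

It cannot, but it can come close. Call a density *regular* if it is continuously differentiable, with $f>0$ and $f'<0$ on $[0,1]$. For $a,B>0$, let $\mathcal M_{a,B}$ be the class of densities bounded by $B$ such that
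$$f(x)-f(y)\ge a(y-x)\quad\text{for all }x<y.$$
Members of this class may have jumps. The best risk available to a universal estimate is as follows.

| Complexity at most | At each regular density | Worst case over $\mathcal M_{1,6}$ |
|---|---|---|
| 1 | no polynomial rate | no polynomial rate |
| 2 or 3 | order $(\log n/n)^{1/3}$ | exponent $1-\sqrt{2/3}=0.1835\ldots$ |
| any $\kappa\ge4$ | $O(\alpha_nn^{-1/3})$ for any chosen $\alpha_n\to\infty$, never $O(n^{-1/3})$ | same as for regular densities |

Some condition such as $a>0$ is necessary. We show that no universal estimate of finite complexity has a polynomial rate at a density that equals a positive constant on an interval.

The mechanism is simple. A cell whose cardinalities look uniform could be the root for an oscillating density, so a universal estimate must nearly always split it. A path that enters such a cell then runs almost to the bottom of the tree with probability $n^{-o(1)}$. A good estimate must therefore stop while the slope of $f$ is still visible. With two or three counts, a cell cannot tell that a child is about to look flat, and it needs a safety margin of order $\sqrt{\log n}$ standard deviations. With four counts it can look one level ahead.

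Cellular trees were introduced for classification by Biau and Devroye (2013) [1]. Randomized stopping and looking ahead both appear there, as means of obtaining consistency. Devroye and Reddad (2019) [7] proposed comparing the two halves of a cell for discrete monotone densities, and analyzed an idealized version of that rule. Xu, Cai and Tan (2026) [12] showed that the minimum leaf size stopping rule prevents pointwise adaptation in regression trees. Our lower bounds apply to all rules of a given complexity, and we know of no earlier result on the cost of universality in this model.

The logarithm in the table resembles the one found by Lepski (1990) [10] in pointwise adaptive estimation, and our change of measure is in the spirit of Brown and Low (1996) [4]. Here the loss is global, and the logarithm comes from the cellular restriction.

Sections 2 to 4 state the results. Section 5 studies the tree under a flat density, which is the source of the lower bounds. Sections 6 to 8 contain the proofs of the theorems, and two auxiliary proofs are left to the appendices.

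## 2. Lower bounds for every finite complexity

**Theorem 1.** *Consider a universal estimate of finite complexity.*

i) *If $f$ is continuously differentiable on $[0,1]$ and not uniform, then $n^{1/3}R_n(f)\to\infty$.*

ii) *If $f$ equals a positive constant on some interval, then $\limsup_n n^\epsilon R_n(f)=\infty$ for every $\epsilon>0$.*

iii) *If the complexity is one and $f$ is as in i), then $n^\epsilon R_n(f)\to\infty$ for every $\epsilon>0$.*

Thus a universal estimate misses the rate $n^{-1/3}$ even at the single density $3/2-x$, and even if it was designed with that density in mind.

## 3. A universal estimate of complexity four

Put
$$\Delta(C)=N(C')-N(C''),\qquad D(C)=p(C')-p(C'').$$
We omit the argument $C$ when it is clear. Fix a non-decreasing function $\omega\ge4$ with $\omega(m)\to\infty$. A cell is *loud* if $\Delta>\omega(N)\sqrt N$, and *quiet* otherwise. This is the splitting test of [6], with a growing threshold.

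A *window rule* is a rule with the following two properties.

- A quiet cell votes to stop with probability $1/\sqrt{\log_2(N+2)}$.
- A loud cell can vote to stop only if $\Delta\le\tau(N)$, where $\tau$ is a fixed function with $\tau(m)/m\to0$.

As $n$ grows, any fixed cell leaves the window $\omega(N)\sqrt N<\Delta\le\tau(N)$. So we are free to act inside the window without harming consistency.

**Proposition 2.** *Every window rule gives a universal estimate.*

The proof, in Appendix A1, adapts the consistency proof of [6].

A cell that sees its four quarters knows whether each of its children is loud. The following window rule therefore has complexity four:
$$\text{a loud cell stops if and only if }\Delta\le N/\omega(N)\text{ and at least one child is quiet.}\tag{1}$$

**Theorem 3.** *For rule (1) and all $a,B>0$,*
$$\sup_{f\in\mathcal M_{a,B}}R_n(f)=O\big(\omega(n)^2n^{-1/3}\big).$$
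*Hence, for every sequence $\alpha_n\to\infty$, there is a universal estimate of complexity four whose risk is $O(\alpha_nn^{-1/3})$ uniformly on each class $\mathcal M_{a,B}$.*

The second statement follows from the first by taking $\omega(m)=\max(4,\inf_{n\ge m}\sqrt{\alpha_n})$ for positive $\alpha_n$. The rule uses neither $a$ nor $B$. By Theorem 1, no higher complexity can make $\alpha_n$ bounded.

## 4. Universal estimates of complexity two and three

For a continuously differentiable density, let
$$\Gamma(f)=\int_0^1|ff'|^{1/3}.$$
This functional also governs the $L_1$ error of Grenander's estimate for smooth, strictly decreasing densities (Groeneboom, 1985 [9]). In both upper bounds of this section, $\omega(m)=4+\log^{1/4}(m+1)$.

**Theorem 4.**

i) *For every universal estimate of complexity at most three, and every continuously differentiable density $f$ on $[0,1]$,*
$$\liminf_{n\to\infty}\left(\frac n{\log n}\right)^{1/3}R_n(f)\ge\frac{\Gamma(f)}{100}.$$

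ii) *Consider the window rule of complexity two in which a loud cell stops if and only if $\Delta\le16\sqrt{N\log N}$. For every regular $f$,*
$$\limsup_{n\to\infty}\left(\frac n{\log n}\right)^{1/3}R_n(f)\le12\,\Gamma(f).$$

Once jumps are allowed, the gap between complexities three and four becomes polynomial. Let
$$\rho=1-\sqrt{2/3},\qquad b=\sqrt{3/2}-1.$$

**Theorem 5.**

i) *For every universal estimate of complexity at most three, and every $r>\rho$,*
$$\limsup_{n\to\infty}\,n^r\sup_{f\in\mathcal M_{1,6}}R_n(f)=\infty.$$

ii) *Consider the window rule of complexity two in which a loud cell stops if and only if $\Delta\le N^{1-b}$. For all $a,B>0$,*
$$\sup_{f\in\mathcal M_{a,B}}R_n(f)=O(n^{-\rho}\log^2n).$$

**Remark 1.** The constants 1 and 6 are chosen for convenience. By inclusion, part i) holds for $\mathcal M_{a,B}$ whenever $a\le1$ and $B\ge6$.

## 5. The tree under a flat density

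### 5.1. Notation, setup and main proposition

Fix a universal estimate of complexity $\kappa$. A subscript on $\mathbf P$ or $\mathbf E$ indicates the density of the data.

The *grid* of level $\ell$ is the partition of $[0,1)$ into intervals of length $2^{-\ell}/\kappa$. These grids are nested. Hence the votes of all cells of level at most $\ell$ are determined by their uniform variables and by the cardinalities of the grid of level $\ell$.

Deep leaves can produce only a few values:
$$K(x)\ge\ell\quad\Longrightarrow\quad f_n(x)\in(2^\ell/n)\,\mathbf Z.\tag{2}$$
Write $\|y\|_\theta$ for the distance from $y$ to $\theta\mathbf Z$. Given $\delta\in(0,1)$, put
$$\ell_n=\lfloor(1-\delta)\log_2n\rfloor,\qquad\theta_n=2^{\ell_n}/n\in(n^{-\delta}/2,\,n^{-\delta}].$$

**Proposition 6.** *Let $c,\delta\in(0,1)$. The following holds for all $n$ beyond a threshold that depends only on $\varphi$, $c$ and $\delta$. Let $A$ be a cell of level at most $\ell_n$, and let $f,g$ be densities, with $g=0$ wherever $f=0$. Assume that*

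a) *$g$ is constant on $A$, with value at least $c$;*

b) *$\mathbf P_g\{A\in T_n\}\ge c$;*

c) *$\|f(x)\|_{\theta_n}\ge c\theta_n$ for all $x\in A$.*

*Then*
$$\mathbf E_f\left\{\int_A|f_n-f|\right\}\ge\frac{c^3}2\,\lambda(A)\,n^{-3\delta}\exp\left(-n\int\frac{(g-f)^2}f\right).$$

### 5.2. Preliminary results and lemmas

Let $\epsilon_m$ be the probability that a cell votes to stop when it holds $m$ independent uniformly distributed points.

**Lemma 7.** *We have $\epsilon_m\to0$ as $m\to\infty$.*

*Proof.* Let $g$ equal 2 on the left half and 0 on the right half of each of the $\kappa$ sub-intervals of the root. For $m$ observations from $g$, the root stops with probability $\epsilon_m$. In that case the estimate is identically 1, and its error is 1. Thus $\epsilon_m\le R_m(g)\to0$. ∎

If the votes along a path were independent, Lemma 7 would show at once that long paths are not too unlikely. They need not be independent, because a cell sees part of what its descendants see. The next lemma deals with this.

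**Lemma 8.** *Let $n$, $A$ and $g$ be as in Proposition 6, and assume a) and b). Then*
$$\mathbf E_g\big\{\lambda\{x\in A:K(x)\ge\ell_n\}\big\}\ge c\,n^{-\delta}\lambda(A).$$

*Proof.* See Appendix A2. ∎

**Lemma 9.** *Let $W\in[0,1]$ be a function of the data and the uniform variables. If $g=0$ wherever $f=0$, then*
$$(\mathbf E_gW)^2\le\mathbf E_fW\cdot\exp\left(n\int\frac{(g-f)^2}f\right).$$

*Proof.* Under $f$, the likelihood ratio $\prod_ig(X_i)/f(X_i)$ has second moment $(1+\int(g-f)^2/f)^n$. Apply the Cauchy–Schwarz inequality and use $W^2\le W$. ∎

**Lemma 10.** *Let $v$ be continuously differentiable on an interval $I$, with $0<a\le|v'|\le L$.*

i) *For every interval $C\subseteq I$ and every constant $y$, we have $\int_C|v-y|\ge a\lambda(C)^2/4$.*

ii) *If $0<t\le\theta/2$, then*
$$\lambda\{x\in I:\|v(x)\|_\theta\le t\}\le\left(\frac{L\lambda(I)}\theta+2\right)\frac{2t}a.$$

iii) *If $c\le a/(20L)$ and $\theta\le L\lambda(I)/8$, then $\|v\|_\theta\le2c\theta$ on at most a quarter of $I$.*

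*Proof.* For i), pair each $x$ in the left half of $C$ with $x+\lambda(C)/2$. The two values of $v$ differ by at least $a\lambda(C)/2$.

For ii), at most $L\lambda(I)/\theta+2$ points of $\theta\mathbf Z$ lie within $t$ of the range of $v$. Each accounts for a set of measure at most $2t/a$. Part iii) is ii) with $t=2c\theta$. ∎

The next construction is where complexity at most three enters. Let $\kappa\in\{2,3\}$, and let $y_1,\dots,y_\kappa$ be the averages of $f$ on the sub-intervals of a cell $C$. Define $f^C=f$ outside $C$. Inside $C$, define it as follows.

- If $\kappa=2$, then $f^C=y_1$ on $C'$ and $f^C=y_2$ on $C''$.
- If $\kappa=3$, then $f^C=y_1$ on $C'$, $f^C=2y_2-y_1$ on the next sixth of $C$, and $f^C=y_3$ on the last third.

**Lemma 11.** *The function $f^C$ is constant on $C'$, and $|f^C-f|\le2(\sup_Cf-\inf_Cf)$. If $f^C\ge0$, then it is a density, and*
$$\mathbf P_{f^C}\{C'\in T_n\}=\mathbf P_f\{C'\in T_n\}.$$

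*Proof.* The first two claims follow from the definition. The functions $f$ and $f^C$ have the same integral over each interval of the grid at the level of $C$. The event $C'\in T_n$ depends on the data only through the cardinalities of that grid. ∎

### 5.3. Proof of Proposition 6

Let $W=\lambda\{x\in A:K(x)\ge\ell_n\}/\lambda(A)$. By Lemmas 8 and 9,
$$\mathbf E_fW\ge c^2n^{-2\delta}\exp\left(-n\int\frac{(g-f)^2}f\right).$$
By (2) and assumption c),
$$\int_A|f_n-f|\ge c\,\theta_n\lambda(A)W.$$
Take expectations and use $\theta_n>n^{-\delta}/2$. ∎

## 6. Proof of Theorem 1

For parts i) and iii), fix a cell $I$ on which $f\ge\mu>0$ and $0<a\le|f'|\le L$.

### 6.1. Part i)

Fix $M\ge1$ and a positive integer $j$. Put $t=Mn^{-1/3}$ and $\ell^*=\lfloor\frac13\log_2n\rfloor$. We bound the expected measure of
$$S=\{x\in I:|f_n(x)-f(x)|\le t\}$$
by considering four ranges for $K(x)$. Throughout, $n$ is large.

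*Case 1: $K(x)\le\ell^*-j$.* The estimate is constant on the cell of level $\ell^*-j$ containing $x$. There are at most $n^{1/3}2^{-j}$ such cells, and each contributes at most $2t/a$. The total is at most $2M2^{-j}/a$.

*Case 2: $|K(x)-\ell^*|<j$.* Let $C\subseteq I$ be a cell at one of these levels. Let $g$ be obtained by replacing $f$ on $C$ by its average. Then
$$n\int\frac{(f-g)^2}g\le\frac{nL^2\lambda(C)^3}\mu\le\frac{8^jL^2}\mu.$$
Under $g$, the cell $C$ votes to stop with probability $\mathbf E\,\epsilon_{N(C)}$. By Lemma 7, this tends to zero uniformly in $C$. By Lemma 9, with $f$ and $g$ exchanged, the same is true under $f$. Fewer than $2j$ levels are involved, so this case contributes $o(1)$.

*Case 3: $\ell^*+j\le K(x)\le\log_2n-j$.* Let $C$ be the cell containing $x$ at a level $\ell$ in this range, and put $m=n2^{-\ell}$. The inequality $|N(C)/m-f(x)|\le t$ confines $N(C)$ to at most $2tm+1$ values. The variable $N(C)$ is binomial with variance at least $\mu m/2$, so each value has probability $O(1/\sqrt m)$. Summing $t\sqrt m+1/\sqrt m$ over these levels gives a contribution $O(M2^{-j/2})$, with a constant depending only on $\mu$.

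*Case 4: $K(x)>\log_2n-j$.* By (2), $f_n(x)\in\theta\mathbf Z$ for a deterministic $\theta>2^{-j}$. If $x\in S$, then $\|f(x)\|_\theta\le t$. By Lemma 10 ii), the contribution is $o(1)$.

Letting $n\to\infty$ and then $j\to\infty$, we obtain $\mathbf E\lambda(S)\to0$. Hence $\liminf n^{1/3}R_n(f)\ge M\lambda(I)$, and $M$ is arbitrary. ∎

### 6.2. Part ii)

Suppose that $f=\beta>0$ on an interval, and let $A$ be a maximal cell on which $f=\beta$ almost everywhere. Either $A$ is the root, or $f$ is at a positive $L_1$ distance from the constants on the parent of $A$. In the latter case, $f_n$ is constant on that parent whenever $A\notin T_n$. Consistency therefore gives $\mathbf P\{A\in T_n\}\to1$.

Fix $\delta\in(0,1)$. While $\ell_n$ stays constant, the ratio $\beta/\theta_n=\beta n2^{-\ell_n}$ increases in steps that tend to zero, across a range whose length tends to infinity. Thus $\|\beta\|_{\theta_n}\ge\theta_n/4$ for infinitely many $n$.

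For those $n$, apply Proposition 6 with $g=f$ and $c=\min(\beta,1/4)$. It gives $R_n(f)\ge c^3\lambda(A)n^{-3\delta}/2$. Take $3\delta<\epsilon$. ∎

### 6.3. Part iii)

Here $\varphi(m)=\epsilon_m\to0$. Fix $\delta\in(0,1)$, and choose $m_0$ so that $1-\varphi(m)\ge2^{-\delta}$ for $m\ge m_0$.

For $x\in I$ and large $n$, the cell of level $\ell_n$ containing $x$ holds at least $m_0$ points with probability at least $1/2$. When it does, so do all its ancestors. The votes are independent given the data, so $\mathbf P\{K(x)\ge\ell_n\}\ge n^{-\delta}/2$.

By (2) and Lemma 10 iii), $R_n(f)$ is at least a positive multiple of $n^{-2\delta}$. Take $2\delta<\epsilon$. ∎

## 7. Proof of Theorem 3

### 7.1. Preliminary results

Let $\mathcal A_\ell$ be the set of cells of level $\ell$. Part i) and the first half of part ii) of the next lemma come from [6]. We include the short proofs.

**Lemma 12.** *Let $f\in\mathcal M_{a,B}$.*

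i) *For every cell $C$, we have $\int_C|f-p(C)/\lambda(C)|\le2D(C)$.*

ii) *For every $\ell$,*
$$\sum_{C\in\mathcal A_\ell}D(C)\le B2^{-\ell-1},\qquad\sum_{C\in\mathcal A_\ell}\frac{D(C)}{\sqrt{p(C)}}\le\sqrt{B2^{-\ell}}.$$

iii) *For every cell $C$, we have $a\lambda(C)^2/4\le D(C)\le p(C)\le B\lambda(C)$.*

*Proof.* Let $H$ be the primitive of $f-p(C)/\lambda(C)$ that vanishes at both ends of $C$. It is concave, and the integral in i) equals $2\max H$. Also, $D(C)$ is twice the value of $H$ at the midpoint. By concavity, $D(C)\ge\max H$.

For ii), note that $D/\sqrt p\le\sqrt2\,(\sqrt{p(C')}-\sqrt{p(C'')})$. The masses of the cells of level $\ell+1$ decrease from left to right and are at most $B2^{-\ell-1}$. So both sums are bounded by telescoping sums. Part iii) is immediate. ∎

We will use two bounds on the error:
$$\int_C|f_n-f|\le2D+\left|\frac Nn-p\right|\quad\text{if }C\text{ is a leaf},\tag{3}$$
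$$\int_C|f_n-f|\le\frac Nn+p\quad\text{if }C\in T_n.\tag{4}$$

Both $N$ and $\Delta$ have variance at most $np$. Given $N$, the variable $\Delta$ is a sum of $N$ independent signs with mean $D/p$. Hence $\mathbf E\{\Delta_+\mid N\}\le ND_+/p+\sqrt N$. For any density and any cell with $p>0$, Markov's inequality then gives
$$\mathbf P\{C\text{ is loud}\mid N\}\le\frac{1+\sqrt N\,D_+/p}{\omega(N)}.\tag{5}$$

Let $\mathcal L$ be the set of loud cells all of whose ancestors are loud, and put $t_\ell=\mathbf E|\mathcal L\cap\mathcal A_\ell|$.

**Lemma 13.** *For $f\in\mathcal M_{a,B}$, we have $t_\ell\le\min(2^\ell,\sqrt{nB2^{-\ell}})$.*

*Proof.* The cardinalities of the cells of level $\ell$ determine $\mathcal L\cap\mathcal A_{\ell-1}$. Bound (5) remains valid for $C\in\mathcal A_\ell$ when we condition on all these cardinalities. Using $\omega\ge4$, $\mathbf E\sqrt N\le\sqrt{np}$ and Lemma 12 ii), we get
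$$t_\ell\le\frac{2t_{\ell-1}}4+\frac{\sqrt n}4\sum_{C\in\mathcal A_\ell}\frac{D(C)}{\sqrt{p(C)}}\le\frac{t_{\ell-1}}2+\frac14\sqrt{nB2^{-\ell}}.$$
Since $t_0\le1\le\sqrt{nB}$ and $\sqrt2/2+1/4<1$, the second bound follows by induction. The first is trivial. ∎

### 7.2. Upper bound for the risk

Put $w=\omega(n)$. Implied constants depend only on $a$ and $B$.

If a cell of length $h$ is quiet, then $nD\le|\Delta-nD|+w\sqrt N$. The square of the right side has mean at most $4w^2np$. By Markov's inequality and Lemma 12 iii),
$$\mathbf P\{C\text{ is quiet}\}\le\frac{4w^2p}{nD^2}\le\frac{64w^2B}{a^2nh^3}.\tag{6}$$
In particular, a quiet root contributes $O(w^2/n)$ to the risk.

Suppose that the root is loud. On each path, consider the first cell that has a quiet child. It exists almost surely, since cells with at most one point are quiet. These cells form a partition of $[0,1)$ and belong to $\mathcal L$. Their proper ancestors are loud and have two loud children, so rule (1) splits them. All cells of the partition therefore belong to $T_n$.

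Let $C$ be one of these cells. If it is a leaf, (3) applies. Otherwise, rule (1) shows that $N\le w\Delta$, and (4) bounds the error by $2w\Delta/n+|N/n-p|$. In both cases,
$$\int_C|f_n-f|\le2wD+2w\left|\frac\Delta n-D\right|+\left|\frac Nn-p\right|.$$
By the Cauchy–Schwarz inequality, the last two terms, summed over $\mathcal L\cap\mathcal A_\ell$, have expectation at most
$$(2w+1)\sum_{C\in\mathcal A_\ell}\sqrt{\mathbf P\{C\in\mathcal L\}\frac{p(C)}n}\le(2w+1)\sqrt{\frac{t_\ell}n}.$$
Consequently,
$$R_n(f)\le O\left(\frac{w^2}n\right)+2w\underbrace{\sum_CD(C)\,\mathbf P\{C\text{ has a quiet child}\}}_{\text{(I)}}+(2w+1)\underbrace{\sum_{\ell\ge0}\sqrt{t_\ell/n}}_{\text{(II)}}.$$

By (6) and Lemma 12 ii),
$$\text{(I)}=O\left(\sum_{\ell\ge0}2^{-\ell}\min\left(1,\frac{w^28^\ell}n\right)\right)=O(w^{2/3}n^{-1/3}).$$
For (II), use Lemma 13 and split the sum where $2^\ell=(nB)^{1/3}$. Both parts are geometric, and $\text{(II)}=O(n^{-1/3})$. This proves the theorem. ∎

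## 8. Proofs of Theorems 4 and 5

An estimate of complexity one is also an estimate of complexity two, so we may assume $\kappa\in\{2,3\}$ in the lower bounds. There we call a cell *clear* if $\|f\|_{\theta_n}\ge c\theta_n$ throughout the cell.

For the upper bounds, we use Bernstein's inequality (see Boucheron, Lugosi and Massart, 2013 [3]). For $Y=N(C)$ or $Y=\Delta(C)$, it gives
$$\mathbf P\{|Y-\mathbf EY|>t\}\le2\exp\left(-\frac{t^2}{2np+4t/3}\right).\tag{7}$$

### 8.1. Lower bound in Theorem 4

Fix a cell $I$ on whose closure $ff'$ does not vanish. Let $\mu$ be the minimum of $f$ there, and let $a$ and $L$ be the minimum and maximum of $|f'|$. Take $\delta=1/24$ and $c=\min(\mu/2,\,a/(20L))$. Let $h$ be the largest power of two such that
$$24L^2nh^3\le\mu\log n.$$
For large $n$, consider the $\lambda(I)/h$ cells $C\subseteq I$ of length $h$.

*Case 1: at least half of them have $\mathbf P\{C'\in T_n\}\le1/2$.* When $C'\notin T_n$, the estimate is constant on $C$. By Lemma 10 i),
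$$\mathbf E\int_I|f_n-f|\ge\frac{\lambda(I)}{2h}\cdot\frac12\cdot\frac{ah^2}4=\frac{\lambda(I)\,ah}{16}.\tag{8}$$

*Case 2: more than half of them have $\mathbf P\{C'\in T_n\}>1/2$.* Since $Lh=o(\theta_n)$, we have $\|f\|_{\theta_n}\le2c\theta_n$ throughout any of these cells that is not clear. By Lemma 10 iii), at most a quarter of the cells are not clear. So at least a quarter are clear and satisfy $\mathbf P\{C'\in T_n\}>1/2$.

For such a cell, take $g=f^C$. By Lemma 11, $g\ge\mu/2$ on $C$, and
$$n\int\frac{(g-f)^2}f\le\frac{4nL^2h^3}\mu\le\frac{\log n}6.$$
Lemma 11 also gives assumption b) of Proposition 6 for $A=C'$. Applying that proposition and summing over the cells, we obtain
$$\mathbf E\int_I|f_n-f|\ge\frac{c^3\lambda(I)}{16}\,n^{-7/24}.$$
Since $7/24<1/3$, this eventually exceeds the right side of (8).

Thus (8) holds for all large $n$. By the maximality of $h$, and because $32\cdot24^{1/3}<100$,
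$$\liminf_{n\to\infty}\left(\frac n{\log n}\right)^{1/3}\mathbf E\int_I|f_n-f|\ge\frac{\lambda(I)}{100}\,a\left(\frac\mu{L^2}\right)^{1/3}.$$
Sum this over all admissible cells $I$ of a fixed level, and let the level tend to infinity. By continuity of $f$ and $f'$ and by Fatou's lemma, the lower limit of these sums is at least $\Gamma(f)/100$. ∎

### 8.2. Upper bound in Theorem 4

Let $f$ be regular. Cells of length $h\ge n^{-1/2}$ have $np\ge f(1)\sqrt n$, and there are at most $2\sqrt n$ of them. By (7), for large $n$ and with probability at least $1-1/n$, all of them satisfy
$$|N-np|\le2\sqrt{np\log n},\qquad|\Delta-nD|\le2\sqrt{np\log n}.$$
We work on this event. Its complement contributes at most $2/n$ to the risk.

For these cells and large $n$,
$$0.7\le\sqrt{\frac{N\log N}{np\log n}}\le1.01,\qquad\omega(N)\sqrt N<\sqrt{np\log n}.$$
Put $z(C)=D\sqrt{n/(p\log n)}$, so that $\Delta/\sqrt{np\log n}$ is within 2 of $z$. It follows that

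- a cell with $z\ge3$ is loud;
- a cell with $3\le z\le9$ votes to stop;
- a cell with $z>19$ does not vote to stop.

On cells with $h\ge n^{-1/4}/2$, we have $z\to\infty$ uniformly. On cells with $h\le n^{-1/4}$, uniformly in $C$ and in $x\in C$,
$$D=(1+o(1))\frac{|f'(x)|h^2}4,\qquad z=(1+o(1))\frac{|f'(x)|}4\sqrt{\frac{nh^3}{f(x)\log n}}.$$
In this range, $z$ falls by a factor $2^{3/2}+o(1)<3$ from one level to the next. It tends to zero when $h$ is of order $n^{-1/2}$.

The first cell on any path with $z\le9$ therefore has $z>3$, and it votes to stop. Hence every leaf has $3\le z\le19$. In particular, for $x$ in a leaf of length $h$,
$$h\le(1+o(1))\,76^{2/3}\left(\frac{f(x)\log n}{nf'(x)^2}\right)^{1/3}.$$
On a leaf, $|N/n-p|\le2D/z\le2D/3$. By (3), its error is at most
$$\frac83D=(1+o(1))\,\frac23\,h\int_C|f'|.$$
Summing over the leaves and using $\frac23\cdot76^{2/3}<12$ completes the proof. ∎

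### 8.3. Lower bound in Theorem 5

Suppose that $\sup_{\mathcal M_{1,6}}R_n=O(n^{-r})$ for some $r>\rho$. We will use the identity
$$\rho(1-\rho)=\tfrac13-\rho.\tag{9}$$
The idea is to place a small copy of a linear density near the origin. Good performance on the linear density forces the tree to grow deep inside the copy. We then turn the copy into a staircase without changing what the upper levels see.

*The ramp.* Let $u(x)=3/2-x$, which belongs to $\mathcal M_{1,6}$. Put
$$q=2^{-\lfloor\rho\log_2n\rfloor},\qquad h=2^{-\lceil\frac13\log_2n\rceil},\qquad Q=[0,q).$$
Let $v(x)=4u(x/q)$ on $Q$ and $v(x)=\beta-x$ elsewhere, where $\beta$ makes $v$ a density. Then $\beta\to3/2$, while $v$ falls from 6 to 2 on $Q$. So $v\in\mathcal M_{1,6}$ for large $n$. Let $\mathcal C$ be the set of cells of length $h$ in $Q$.

We claim that the average of $\mathbf P_v\{C'\notin T_n\}$ over $C\in\mathcal C$ tends to zero. If $Q\notin T_n$, then $f_n$ is constant on $Q$, and Lemma 10 i) shows that the error is at least $q$. Therefore
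$$\mathbf P_v\{Q\notin T_n\}\le R_n(v)/q\to0.$$

Next, consider $m$ observations from $u$. Let $\pi_m$ be the probability that a cell of length $h/q$, or one of its ancestors, votes to stop, averaged over the cells of that length. By Lemma 10 i), $\pi_m\le4(q/h)R_m(u)$.

Under $v$ and given $N(Q)=m$, the rescaled points in $Q$ form a sample of size $m$ from $u$. The votes inside $Q$ depend on the data only through these points. The average in the claim is thus at most $\mathbf P_v\{Q\notin T_n\}+\mathbf E\,\pi_{N(Q)}$. Since $N(Q)$ is binomial $(n,4q)$, it exceeds $nq$ with probability tending to one. By (9),
$$\mathbf E\,\pi_{N(Q)}\le o(1)+O\left(\frac qh(nq)^{-r}\right)=o(1)+O\big(n^{-(r-\rho)(1-\rho)}\big)\to0.$$
This proves the claim.

*The staircase.* Define $\bar v$ on $Q$ by $\bar v=v^C$ on each $C\in\mathcal C$. Let $s=4h/q$ be the drop of $v$ across $C$, and let $y$ be its value at the midpoint of $C$. Then $\bar v=y+\sigma$ on $C'$ and $\bar v=y-\sigma$ on $C''$, where $\sigma=s/4$ if $\kappa=2$ and $\sigma=s/3$ if $\kappa=3$. Thus $\bar v$ is non-increasing, takes values in $[2,6]$, and satisfies $|\bar v-v|\le s$.

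Now put
$$f=(1-q)\bar v+qv\ \text{ on }Q,\qquad f=v\ \text{ elsewhere}.$$
Since $qv$ has slope $-4$ on $Q$, we have $f\in\mathcal M_{1,6}$.

The densities $f$ and $v$ give the same masses to the grid at the level of $\mathcal C$. This has two consequences. First, for large $n$, at least half of the cells in $\mathcal C$ satisfy $\mathbf P_f\{C'\in T_n\}\ge1/2$. Second, $f^C=\bar v$ on each $C\in\mathcal C$. Hence $|f^C-f|\le qs=4h$, and
$$n\int\frac{(f^C-f)^2}f\le8nh^3\le8.$$

*The contradiction.* Take $c=1/20$ and $0<\delta<\min\big((r-\rho)/3,\,1/3-\rho\big)$. Then $s=o(\theta_n)$. If $C\in\mathcal C$ is not clear, then $\|v\|_{\theta_n}\le c\theta_n+2s\le2c\theta_n$ throughout $C$. By Lemma 10 iii), applied to $v$ on $Q$, this happens for at most a quarter of the cells.

So Proposition 6 applies, with $A=C'$ and $g=f^C$, to at least a quarter of the cells in $\mathcal C$. It yields
$$R_n(f)\ge\frac{c^3e^{-8}}{16}\,q\,n^{-3\delta}\ge\frac{c^3e^{-8}}{16}\,n^{-\rho-3\delta}.$$
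Since $\rho+3\delta<r$, this contradicts our assumption. ∎

### 8.4. Upper bound in Theorem 5

Implied constants depend only on $a$ and $B$. Note that
$$\frac b{1+b}=\frac{1-2b}3=\rho.$$
Let $h_0$ be the power of two in $[n^{-1/3}\log n,\ 2n^{-1/3}\log n)$. For a cell of length $h\ge h_0$, (7) and Lemma 12 iii) show that each of the inequalities
$$|N-np|\le nD/2,\qquad|\Delta-nD|\le nD/2$$
fails with probability at most $2\exp(-a^2nh^3/(192B))$. Since $nh^3\ge\log^3n$, for large $n$ they hold for all such cells with probability at least $1-1/n$. We work on this event.

All these cells have $\Delta\ge anh^2/8$ and $np/2\le N\le2nBh$. For large $n$ they are therefore loud.

A leaf of length $h\ge h_0$ satisfies $anh^2/8\le(2nBh)^{1-b}$, so $h=O(n^{-\rho})$. By (3), its error is at most $5D/2$. By Lemma 12 ii), these leaves contribute $O(n^{-\rho})$ in total.

The rest of $[0,1)$ is covered by cells of $T_n$ of length $h_0$ that are split. They satisfy $\Delta>N^{1-b}$. By (4), the error on such a cell is at most
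$$\frac{3N}n\le\frac{3N^b\Delta}n\le\frac92(2nBh_0)^bD.$$
By Lemma 12 ii) again, their total contribution is
$$O(n^bh_0^{1+b})=O(n^{-\rho}\log^{1+b}n).$$
Since $b<1$, this proves the theorem. ∎

## 9. Conclusion

For densities that decrease at least linearly, four counts per cell make the price of universality as small as one wishes, and no finite number of counts removes it. With three counts or fewer, the price is at least a factor of order $(\log n)^{1/3}$ at regular densities and a power of $n$ in the presence of jumps.

Some questions remain. Theorem 5 determines the exponent but no finer factors, and its lower bound is proved only along a sequence of sample sizes. Theorems 4 and 5 use different windows, and we have not determined the trade-off between them. Finally, our lower bounds rely on the histogram values at the leaves through (2). It would be interesting to know the price of universality for the piecewise linear estimates suggested in [6].

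## Appendix A1: proof of Proposition 2

Since $\int f_n\le1$, we have $\int|f_n-f|\le2\int(f-f_n)_+$. By dominated convergence, it suffices to show that $f_n(x)\to f(x)$ in probability at each Lebesgue point $x\in(0,1)$ with $f(x)>0$.

Let $C_\ell$ be the cell of level $\ell$ containing such an $x$, and write $p_\ell$, $D_\ell$, $N_\ell$ for the corresponding quantities. Then $p_\ell>0$, $2^\ell p_\ell\to f(x)$ and $D_\ell/p_\ell\to0$.

*Leaves are not too shallow.* Fix $\ell$, so that $N_\ell\to\infty$ almost surely. The probability that $C_\ell$ is quiet and votes to stop then tends to zero.

If $D_\ell\le0$, the probability that $C_\ell$ is loud tends to zero by (5). If $D_\ell>0$, then $\Delta(C_\ell)/N_\ell\to D_\ell/p_\ell>0$, so $\Delta(C_\ell)>\tau(N_\ell)$ eventually. In either case, the probability that $C_\ell$ votes to stop tends to zero. Hence $K(x)\to\infty$ in probability.

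*Leaves are not too deep.* Fix $k$, and consider the $k$ levels $\ell=\lfloor\log_2n\rfloor-i$ with $k\le i<2k$. For large $n$, they satisfy
$$2^{k-1}f(x)\le np_\ell\le2^{2k+1}f(x).$$
Call such a level *ready* if $C_\ell$ is quiet and $N_\ell\le8^k$. By Chebyshev's inequality, Markov's inequality and (5), a level fails to be ready with probability at most
$$\frac{2^{3-k}}{f(x)}+2^{1-k}f(x)+\frac{1+\sqrt{np_\ell}\,|D_\ell|/p_\ell}{\omega(\lfloor2^{k-2}f(x)\rfloor)}.$$
As $n\to\infty$, this is at most $\zeta_k+o(1)$, where $\zeta_k\to0$ as $k\to\infty$.

By Markov's inequality, at least $k/2$ levels are ready, except with probability $2\zeta_k+o(1)$. Given the data, the cells at ready levels vote to stop independently, each with probability at least $1/\sqrt{3k+1}$. Thus
$$\limsup_{n\to\infty}\mathbf P\{K(x)>\log_2n-k\}\le2\zeta_k+\exp\left(-\frac k{2\sqrt{3k+1}}\right),$$
and the right side tends to zero as $k\to\infty$.

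*Intermediate levels are accurate.* Let $\epsilon>0$, and take $k$ so large that $|2^\ell p_\ell-f(x)|\le\epsilon$ for all $\ell\ge k$. The variance of $2^\ell N_\ell/n$ is then at most $2^\ell(f(x)+\epsilon)/n$. Chebyshev's inequality, summed over $k\le\ell\le\log_2n-k$, gives
$$\mathbf P\{|f_n(x)-f(x)|>2\epsilon\}\le\mathbf P\{K(x)<k\}+\mathbf P\{K(x)>\log_2n-k\}+\frac{2(f(x)+\epsilon)}{2^k\epsilon^2}.$$
Let $n\to\infty$ and then $k\to\infty$. ∎

## Appendix A2: proof of Lemma 8

The induction below is modelled on the proof of the local lemma of Erdős and Lovász (1975) [8]. All probabilities are under $g$.

Choose an integer $j$ so large that $\eta=\kappa2^{-j}$ satisfies
$$1-4\eta\ge2^{-\delta},\qquad(1-4\eta)^j\ge1/2.$$
By Lemma 7, choose $m_0$ such that $\epsilon_m\le c\eta/2$ for $m\ge m_0$.

Every cell $C\subseteq A$ of level at most $\ell_n$ has $\mathbf EN(C)\ge cn^\delta$. By Chernoff's bound, for $n$ beyond a threshold depending only on $\varphi$, $c$ and $\delta$,
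$$\mathbf P\{N(C)<m_0\}\le e^{-cn^\delta/8}\le\xi,\qquad\text{where }\xi=c\eta n^{-\delta}/2.$$

Let $\ell_0$ be the level of $A$, and put
$$s_i=\frac{\mathbf E\big\{\lambda\{x\in A:K(x)\ge\ell_0+i\}\big\}}{\lambda(A)}.$$
Then $s_0=\mathbf P\{A\in T_n\}\ge c$. The difference $s_i-s_{i+1}$ is the average of $\mathbf P\{C\text{ is a leaf}\}$ over the cells $C\subseteq A$ of level $\ell_0+i$. We claim that
$$s_i-s_{i+1}\le\tfrac32\,\eta\,s_{\max(i-j,0)}+\xi\qquad\text{for }0\le i<\ell_n-\ell_0.\tag{10}$$

Suppose first that $i<j$. Since $g$ is constant on $A$,
$$\mathbf P\{C\text{ is a leaf}\}\le\mathbf E\,\epsilon_{N(C)}\le\frac{c\eta}2+\xi\le\frac{\eta s_0}2+\xi.$$

Now suppose that $i\ge j$, and let $C^*\subseteq A$ be the ancestor of $C$ that is $j$ levels higher. Assume that $C$ lies inside one of the $\kappa$ sub-intervals of $C^*$. Condition on $N(C)$, on the observations outside $C$, and on the uniform variables of all other cells.

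This conditioning determines the cardinalities of the grid at the level of $C^*$, and hence the event $C^*\in T_n$. The points in $C$ remain independent and uniform. Therefore
$$\mathbf P\{C\text{ is a leaf}\}\le\mathbf E\big\{\mathbf 1_{[C^*\in T_n]}\,\epsilon_{N(C)}\big\}\le\frac\eta2\,\mathbf P\{C^*\in T_n\}+\xi.$$
At most $\kappa-1$ of the $2^j$ descendants of $C^*$ at this level fail to lie inside one sub-interval, which is a fraction less than $\eta$. For them we use $\mathbf P\{C\text{ is a leaf}\}\le\mathbf P\{C^*\in T_n\}$. Averaging gives (10).

Finally, we show by induction that $s_{i+1}\ge(1-4\eta)s_i$ for $0\le i<\ell_n-\ell_0$. If this holds for all smaller indices, then
$$s_{\max(i-j,0)}\le2s_i,\qquad s_i\ge c\,2^{-\delta i}\ge c\,n^{-\delta}.$$
In particular $\xi\le\eta s_i/2$, and (10) yields $s_i-s_{i+1}\le4\eta s_i$. This completes the induction. Hence $s_{\ell_n-\ell_0}\ge c\,2^{-\delta\ell_n}\ge c\,n^{-\delta}$. ∎
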